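# On the Sampling Capacity of Random Trajectories in Dynamic Mode Decomposition of Analytic Control-affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular control Liouville dynamic mode decomposition (SCLDMD) is known to converge for polynomial control-affine systems under a density hypothesis on the data. This paper determines which data make it stable, and proves convergence for systems outside the kernel space. The setting is a strongly accessible real analytic system with $m\ge1$ inputs. It is observed along $M$ independent trajectories in a cube, driven by random Fourier series with polynomially decaying amplitudes. An explicit number $\kappa\in[0,1]$ is shown to be the exact sampling capacity of such data. It gives weight $m$ to the sets that trajectories visit and weight one to the sets in which they begin or end. Recovery of a polynomial with $\theta M$ coefficients from its trajectory integrals is subexponentially conditioned if $\theta<\kappa$, and exponentially ill-conditioned if $\theta>\kappa$. Unregularized SCLDMD amplifies errors in the state increments subexponentially if and only if $\kappa=1$. In that case it converges at the geometric rate of best polynomial approximation.

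## I. Introduction

Dynamic mode decomposition (DMD) replaces an operator attached to a nonlinear system by a finite-rank operator computed from recorded motion. For systems $\dot x=f(x)+g(x)u$, Abudia, Rosenfeld, and Kamalapurkar [1] develop the SCLDMD algorithm from the control Liouville operators and control occupation kernels of [2], [3]. Each trajectory supplies one linear equation for each row of $(f\ \ g)$, and the algorithm returns the solution of least norm in a Bargmann-Fock space. The convergence theorem of [1] assumes that $f$ and $g$ are polynomial and that the data span dense subspaces.

Two questions remain. First, Bargmann-Fock spaces contain only entire functions, whereas the inverse inertia matrix of a two-link manipulator has complex poles. It is therefore unclear whether the algorithm converges for the plants that motivate it. Second, density gives no way to compare experiments. It holds for the occupation kernels of every design considered below, including designs that amplify errors exponentially.

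Excitation conditions for error bounds in kernel extended DMD are studied in [4]. In [5], a zero-one law is proved for the identifiability of analytic systems built from a finite dictionary. Neither work addresses the stability of SCLDMD as its rank grows.

For point samples, the corresponding question is that of the Runge phenomenon. By the Kalmár–Walsh theorem, polynomial interpolation on an interval converges for all analytic functions exactly when the nodes follow the Chebyshev distribution [6]. In several variables, equidistribution is necessary for subexponential stability [7], and random nodes are studied in [8]. Trade-offs between stability and accuracy are established in [9], [10]. Univariate Gaussian interpolation is treated in [11], and interpolation of averages over segments in [12].

Trajectories differ from points in two ways. A trajectory passes through many places, so its one equation can be used wherever information is lacking. On the other hand, the integral of a function in the range of the control Liouville operator depends only on the endpoints. That range accounts for a fraction $1/(m+1)$ of the unknowns.

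The main contribution of this paper is a proof that these two effects determine the capacity of trajectory data exactly. The results concern strongly accessible analytic systems and independent experiments in a cube, with the random inputs of Section III. The capacity is the ratio $\kappa$ in (8), which has the form of Hall's marriage condition.

- Theorem 1 shows that $M$ trajectories stably determine a polynomial with $\theta M$ coefficients if $\theta<\kappa$, and do not if $\theta>\kappa$. Corollary 1 gives the best exponential rate of any stable method of recovery from trajectory integrals.
- Theorem 2 shows that SCLDMD is stable if and only if $\kappa=1$. It then converges at the best geometric rate, for every value of the kernel parameter, although $f$ and $g$ need not belong to the kernel space.

Here, stable means that the amplification of errors is subexponential in the polynomial degree. The proofs use impulsive variations from geometric control [14], Ore's common multiple argument, a simple analogue of Nevanlinna's lemma on the logarithmic derivative, and Strassen's marriage theorem [15]. The trace argument in Theorem 1 goes back to Landau [13]. Estimating singular values through distances between rows is standard in random matrix theory [16].

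## II. Preliminaries

Fix $n,m\ge1$. Let $X=[-1,1]^n$ and let $d\mu=\prod_l dx_l/(\pi\sqrt{1-x_l^2})$ be the Chebyshev measure. Write $\|\cdot\|_X$ for the supremum norm on $X$ and $\|\cdot\|$ for the $L^2(\mu)$ norm or its dual. Let $\mathcal P_d$ be the space of rows $h=(h_0,\dots,h_m)$ of polynomials of total degree at most $d$, and let $E_d(h)=\inf_{p\in\mathcal P_d}\|h-p\|_X$.

For $M$ trajectories, put
$$N=\big(n!\,M/(m+1)\big)^{1/n},$$
so that $\dim\mathcal P_{\theta^{1/n}N}\sim\theta M$. Estimates are asserted for large $M$. Positive constants $c,C$ are independent of $M$ and may change between occurrences. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-k})$ for every $k$. Almost surely, such events hold for all large $M$.

The Bernstein–Walsh inequality gives, for polynomials of degree $O(N)$,
$$|p(z)|\le e^{CN\sqrt r}\|p\|_X\qquad(z\in\mathbb C^n,\ \operatorname{dist}(z,X)\le r\le C).\tag{1}$$
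Moreover, $p$ and its derivatives of any fixed order are bounded on $X$ by $N^C\|p\|$.

Let $\mathcal O$ be the integral domain of real analytic germs on $X$. Its members have polynomial approximants of degree $d$ with error $O(e^{-cd})$. If $F\not\equiv0$ is analytic on a connected open set, then $\{|F|\le\epsilon\}$ has Lebesgue measure $O(\epsilon^c)$ in each compact subset.

Fix $\rho>0$ and let $H=F^2_\rho(\mathbb R^n)^{m+1}$, where $F^2_\rho$ has reproducing kernel $\exp(x^\top y/\rho)$. Let $\varphi_\alpha$ be the tensor Chebyshev polynomials, orthonormal in $L^2(\mu)$. Choose a strictly decreasing sequence $v(k)$ that equals $(4^k\rho^kk!)^{-1/2}$ for large $k$, and give $\varphi_\alpha$ the weight $\prod_lv(\alpha_l)$.

List the rows that have one entry $\varphi_\alpha$ and all other entries zero as $e_1,e_2,\dots$, with weights $w_1\ge w_2\ge\cdots$. Rows with the same $\alpha$ are kept together. Put $V_k=\operatorname{span}\{e_1,\dots,e_k\}$.

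**Lemma 1.** *The norm of $H$ satisfies $\|\sum c_ke_k\|_H^2\asymp\sum c_k^2/w_k^2$. Furthermore, $\deg e_M\sim N$, and for $0\le K\le M$,*
$$\log w_M=-\tfrac12N\log N+O(N),\qquad \log\frac{w_M}{w_{M+K}}\le C(1+KN^{1-n})\log N.\tag{2}$$

*Proof.* In one variable, compare the orthonormal basis $x^k/\sqrt{\rho^kk!}$ with $v(k)\varphi_k$. The classical conversion formulas between monomials and Chebyshev polynomials connect the index $k$ only to the indices $k-2j$. In either direction, the coefficient is bounded by
$$\frac{C(4\rho)^{-j}}{j!}\left(\frac{k!\,(k-2j)!}{((k-j)!)^2}\right)^{\pm1/2}.$$
The fraction in parentheses lies in $[1,4^j]$. The coefficients are thus summable in $j$, uniformly in $k$, so both changes of basis are bounded. Tensor products give the norm equivalence.

The asymptotics follow from $\log\alpha!=|\alpha|\log|\alpha|+O(|\alpha|)$. For the last inequality, the index set of $V_M$ meets at least $cN^{n-1}$ lines parallel to the first axis. On each line, the next $j=O(N)$ indices have weights at least $w_M(CN)^{-j/2}$. Take $j=\lceil CKN^{1-n}\rceil$. ∎

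Let $h^{>k}$ be the part of the Chebyshev expansion of $h\in H$ beyond $V_k$. Summing the weights gives, for each fixed $\nu$,
$$\|h^{>k}\|_X\le C(k+1)w_{k+1}\|h\|_H,\qquad \|\partial^\nu h^{>2M}\|_X\le N^{-cN}w_M\|h\|_H.\tag{3}$$

**Lemma 2.** *Let $p$ be a scalar polynomial of degree $O(N)$, let $Q\subset X$ be a cube of side $r$, and let $K\ge1+N\sqrt r$. If $\max_Q|p|\ge e^{-K}\|p\|_X$, then for $t\ge1$,*
$$\big|\{x\in Q:|p(x)|<e^{-tK}\|p\|_X\}\big|\le Ce^{-ct}|Q|.$$

*Proof.* Let $x_*$ maximize $|p|$ on $Q$. By (1), $|p|\le e^{CK}|p(x_*)|$ on the complex ball of radius $2e\sqrt n\,r$ about $x_*$. Cartan's estimate [17, Lecture 11] concerns a holomorphic function with $F(0)=1$ and $|F|\le e^{K'}$ on $|z|\le2eR$. It gives $\log|F|\ge-K'\log(C/\epsilon)$ on $|z|\le R$, outside discs of total radius $\epsilon R$. Apply it on each line through $x_*$ and integrate in polar coordinates. ∎

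**Definition 1.** A sequence of possibly random linear maps $Z$ between Euclidean spaces is *almost injective* if there is a constant $a>0$ such that, w.o.p., $\|Zh\|\ge\exp(-N^{1-a})\|h\|$ on a subspace of codimension at most $N^{n-a}$.

Put
$$\eta=\exp(-N\log^3N),\qquad \mathcal D(Z)=\tfrac12\log\det(Z^*Z+\eta^2I).$$
If $Z$ is obtained by appending a row $z$ to $Z'$, then
$$\mathcal D(Z)=\mathcal D(Z')+\tfrac12\log\big(1+\eta^{-2}\|\Pi z^*\|^2\big),\tag{4}$$
where $\Pi=\eta(Z'^*Z'+\eta^2I)^{-1/2}$ is a contraction.

**Lemma 3.** *Let $Z$ have $O(N^n)$ columns and $O(N^n)$ independent rows of norm at most $N^C$. Changing one row changes $\mathcal D(Z)$ by at most $CN\log^3N$, and w.o.p.*
$$|\mathcal D(Z)-\mathbb E\mathcal D(Z)|\le N^{1+n/2}\log^5N.$$
*The matrix is almost injective if and only if $\mathbb E\mathcal D(Z)\ge-N^{n+1-a}$ for some $a>0$.*

*Proof.* The first two claims follow from (4) and McDiarmid's bounded differences inequality. If exactly $k$ singular values are below $\exp(-N^{1-b})$, then
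$$-kN\log^3N-CN^{n+1-b}\le\mathcal D(Z)\le-k(N^{1-b}-1)+CN^n\log N.$$
The left inequality gives one implication. The right inequality, with $b$ small relative to $a$, gives the other. ∎

## III. Problem Statement

Write $f_0=f$, let $f_1,\dots,f_m$ be the columns of $g$, and consider
$$\dot x=f_0(x)+\sum_{i=1}^mu_if_i(x).\tag{5}$$
Vector fields act on functions as derivations. The control Liouville operator is $A\psi=(f_0\psi,\dots,f_m\psi)$.

**Assumption 1.** The fields $f_i$ are real analytic near $X$. The system is strongly accessible at some point of $X$. That is, the fields $f_{i,k}=\operatorname{ad}_{f_0}^kf_i$, with $i\ge1$ and $k\ge0$, and their iterated brackets span $\mathbb R^n$ there. The inputs are numbered so that $f_1\not\equiv0$.

Fix $\bar T>0$, $\bar u>0$, and $s>2$. An *experiment* is a triple $\omega=(T,x_0,\xi)$ with duration $T\in(0,\bar T]$, initial state $x_0\in X$, and input
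$$u(t)=\bar u\sum_{k\ge0}(1+k)^{-s}\xi_k\cos(\pi kt/\bar T),\qquad \xi_k\in[-1,1]^m.$$
These inputs are uniformly bounded and uniformly Lipschitz. Let $\Omega$ be the set of experiments whose trajectory $\gamma$ stays in $X$ on $[0,T]$.

Let $\mathsf P_0$ be a reference law under which $T,x_0,\xi_0,\xi_1,\dots$ are independent, $x_0$ and the $\xi_k$ are uniform, and $\mathsf P_0(T\le t)\le Ct^c$. A fixed duration is allowed.

**Assumption 2.** The experiments are independent with a common law $\mathsf P$, called the *design*. It is carried by $\Omega$ and has a density in $L^p(\mathsf P_0)$ for some $p>1$.

Both assumptions are in force from now on. Hölder's inequality gives
$$\mathsf P(E)\le C\,\mathsf P_0(E)^c.\tag{6}$$

Each experiment defines a functional $\ell$, which satisfies
$$\ell(h)=\int_0^Th(\gamma(t))\begin{pmatrix}1\\u(t)\end{pmatrix}dt,\qquad \ell(A\psi)=\psi(\gamma(T))-\psi(\gamma(0)).\tag{7}$$
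Let $\mathcal L_Mh=(\ell_j(h))_{j\le M}$. The control occupation kernel $\beta_j\in H$ represents $\ell_j$. With $G_M=(\langle\beta_i,\beta_j\rangle_H)_{i,j\le M}$, define
$$\mathcal I_My=\sum_{j\le M}(G_M^+y)_j\beta_j,\qquad \hat A_M=\mathcal I_M\mathcal L_MA,\qquad \Lambda_M=\sup_{|y|_\infty\le1}\|\mathcal I_My\|_X.$$

By (7), $\hat A_M$ is computable from the data. It equals the operator $P_\beta A_{f,g}P_d$ of [1] whenever the latter is defined. The SCLDMD model $(\hat f_M\ \ \hat g_M)$ has rows $\hat A_Mx_l$. The number $\Lambda_M$ is the worst-case amplification of errors in the measured increments.

**Definition 2.** Identify $\gamma$ with its image, and put $\partial\gamma=\{\gamma(0),\gamma(T)\}$. The *capacity* of the design is
$$\kappa=\inf_{S,S'}\frac{(m+1)\,\mathsf P\big(\gamma\cap S\ne\emptyset\ \text{ or }\ \partial\gamma\cap S'\ne\emptyset\big)}{m\,\mu(S)+\mu(S')},\tag{8}$$
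where $S,S'\subset X$ are closed and the denominator is positive.

Taking $S=S'=X$ shows that $\kappa\le1$. The objective is to show that $\kappa$ governs both $\mathcal L_M$ and $\Lambda_M$. The first step is to find out what a trajectory measures at each point that it visits.

## IV. Local Functionals Generated by a Trajectory

For $i\ge1$, define
$$\Theta_{i,0}h=h_i,\qquad \Theta_{i,k+1}h=f_0\Theta_{i,k}h-f_{i,k}h_0.$$
Induction gives $\Theta_{i,k}A=f_{i,k}$. Let $\mathcal M$ be the set of finite $\mathcal O$-linear combinations of the operators
$$f_{i_1,k_1}\cdots f_{i_{j-1},k_{j-1}}\Theta_{i_j,k_j},\qquad j\ge1.\tag{9}$$
Write $h^\flat=(\nabla h_0,h_1,\dots,h_m)$.

**Lemma 4.** *There is a nonzero $\Delta\in\mathcal O$ such that every component of $h\mapsto\Delta h^\flat$ belongs to $\mathcal M$. Moreover, $\mathcal M$ contains operators*
$$B_1h=h_1,\qquad B_ih=L_ih_i-L_i'h_1\quad(0\le i\le m,\ i\ne1),$$
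*where $L_i\neq0$ and $L_i'$ are scalar differential operators over $\mathcal O$, and $B_iA=0$ for $i\ne1$.*

*Proof.* Let $\mathcal K$ be the fraction field of $\mathcal O$. The space $\mathcal{KM}$ is closed under left composition with each $f_{i,k}$, and hence with their brackets. By Assumption 1, it is closed under left composition with every $\partial/\partial x_l$.

This space contains $h\mapsto h_i$ for $i\ge1$. It also contains $f_{i,k}h_0=f_0\Theta_{i,k}h-\Theta_{i,k+1}h$, and therefore all first derivatives of $h_0$. Thus every differential operator with no undifferentiated $h_0$ term has a nonzero $\mathcal O$-multiple in $\mathcal M$. This proves the first claim.

For $i\neq1$, consider the scalar operators $\partial^\nu\circ f_i$ and $\partial^\nu\circ f_1$ with $1\le|\nu|\le k$. There are $2\binom{k+n}n-2$ of them, in a $\mathcal K$-space of dimension $\binom{k+1+n}n$. For large $k$ there is a nontrivial relation $L_if_i=L_i'f_1$. Differential operators over $\mathcal K$ have no zero divisors and $f_1\ne0$, so $L_i\ne0$. Clearing denominators puts $B_i$ in $\mathcal M$. ∎

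List the scalar entries of $x_0,\xi_0,\xi_1,\dots$ as $z_1,z_2,\dots$. For $0<\tau\le N^{-3}$, a *$\tau$-combination* is a functional $\sum_\nu c_\nu\partial_z^\nu\ell$ with the following properties:

- the derivatives have order at most a fixed number $R$;
- they involve only the first $\tau^{-C}$ coordinates;
- $\sum|c_\nu|\le\tau^{-C}$.

**Lemma 5.** *Fix $B\in\mathcal M$. Let $\omega\in\Omega$, $t\in[0,T]$, and $\tau\le\min(T,N^{-3})$. Suppose that $BA=0$ or that $t\in\{0,T\}$. Then there is a $\tau$-combination $\tilde\lambda$, measurable in $(\omega,t)$, such that for all polynomial rows of degree $O(N)$,*
$$|\tilde\lambda(h)-Bh(\gamma(t))|\le N^C\tau\|h\|_X.$$
*The constants do not depend on $\omega$, $t$, or $\tau$.*

*Proof.* Let $\|h\|_X=1$. Let $R$ be the largest value of $j+\sum k_l$ among the terms (9) of $B$.

*Step 1: nearby experiments.* Regard $\ell(h)$ as a function of $(x_0,u)\in\mathbb C^n\times L^1$. By Gronwall's inequality and (1), it is holomorphic and bounded by $C$ on the ball of radius $N^{-2}$ about the given experiment. At a perturbation of norm $O(\tau)$, it differs from its Taylor polynomial of degree $R$ by at most $N^C\tau^{R+1}$.

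Suppose that the input perturbation, extended by zero to $[0,\bar T]$, has total variation at most $\tau^{-C}$. A partial sum of its cosine series with $\tau^{-C'}$ terms then approximates it within $\tau^{R+1}$ in $L^1$. The amplitudes $(1+k)^{-s}$ decay polynomially, so the Taylor polynomial at this partial sum is a $\tau$-combination. The functional of the perturbed experiment is therefore within $N^C\tau^{R+1}$ of a $\tau$-combination.

*Step 2: impulses.* Choose $t_0$ with $t\in[t_0,t_0+\tau]\subset[0,T]$, and put $x=\gamma(t_0)$. Fix a term (9). On this interval, replace $u$ by zero together with impulses of masses $s_l$ in channels $i_l$ at times $t_0+t_l$. Here $|s_l|\le\tau$, and $t_1<\dots<t_j$ range over separated subintervals of $(0,\tau)$ of length comparable to $\tau$. Replacing the impulses by rectangular pulses of width $\tau^{R+1}$ changes the functional by at most $N^C\tau^{R+1}$. Step 1 thus applies to these experiments.

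Let $\psi(x')$ be the integral in (7) over $[t_0,T]$, for the trajectory that starts from $x'$ at time $t_0$, with input zero until $t_0+\tau$ and $u$ afterwards. On $\mathbb R^n\times\mathbb R$, put $Y_i=f_i+h_i\partial_y$. Then
$$\operatorname{ad}_{Y_0}^kY_i=f_{i,k}+(\Theta_{i,k}h)\partial_y.$$
Let $\Phi_l=e^{-t_lY_0}\circ e^{s_lY_{i_l}}\circ e^{t_lY_0}$. Up to the constant contribution of $[0,t_0]$, the perturbed functional is
$$\Xi=(y+\psi)\big(\Phi_j\circ\dots\circ\Phi_1(x,0)\big).$$
Consequently,
$$\Big(\prod_l\partial_{s_l}\partial_{t_l}^{k_l}\Big)\Xi\Big|_{0}=f_{i_1,k_1}\cdots f_{i_{j-1},k_{j-1}}\Theta_{i_j,k_j}(h+A\psi)(x).$$

The function $\Xi$ is holomorphic and bounded for $|s_l|,|t_l|\le cN^{-2}$. A tensor divided difference on admissible nodes, with spacing comparable to $\tau$, therefore approximates this derivative within $N^C\tau$. Its coefficients are $O(\tau^{-R})$. Summing over the terms of $B$ shows that $B(h+A\psi)(x)$ is within $N^C\tau$ of a $\tau$-combination.

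*Step 3: removal of $\psi$.* If $BA=0$, there is nothing to remove. If $t=T$, then $\psi=O(\tau)$ on a complex ball of radius $cN^{-2}$ about $x$, so $|BA\psi(x)|\le N^C\tau$. If $t=0$, Step 1 applies to $\psi(x')$ itself for $|x'-x|\le C\tau$. The operator $BA$ has order at most $R$, so $BA\psi(x)$ can be approximated by divided differences and subtracted.

Finally, replacing $x$ by $\gamma(t)$ costs at most $N^C\tau$. All choices are explicit and measurable. ∎

The derivatives of $\ell$ are not observed. The next lemma shows that, for a random experiment, they are rarely much larger than $\ell$ itself.

**Lemma 6.** *Let $V$ be a space of polynomial rows of degree $O(N)$, let $\Pi$ be a deterministic contraction on $V^*$, and let $y\ge1$. Outside an event of $\mathsf P$-probability $Cy^{-c}$, every $\tau$-combination satisfies*
$$\|\Pi\tilde\lambda\|\le y\,\tau^{-C}\big(\eta+\|\Pi\ell\|\big).$$

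*Proof.* Let $0<\delta<1/2$. Suppose that one of the permitted derivatives satisfies $\|\Pi\partial^\nu\ell\|>\delta^{-R}(\eta+\|\Pi\ell\|)$. Taking the derivatives one at a time gives a function $\Phi=\Pi\partial^{\nu'}\ell$ and a coordinate $z_k$ with
$$\|\partial_k\Phi\|>\delta^{-1}\max(\eta,\|\Phi\|).\tag{10}$$

Fix $T$ and all other coordinates. About each point of this slice of $\Omega$, the function $\Phi$ is holomorphic and bounded by $e^{CN}$ on a disc of fixed radius. The slice is therefore covered by $O(1)$ intervals, on each of which a Taylor polynomial $\Psi$ of degree $O(N\log^3N)$ approximates $\Phi$ and $\Phi'$ within $\eta/4$.

At a point satisfying (10), $\Psi'\ne0$ and $\|\Psi\|\le2\delta\|\Psi'\|$. Some coordinate $p$ of $\Psi$ in an orthonormal basis then has $p'\neq0$ and $|p|\le N^C\delta|p'|$. Since $p'/p=\sum(z-\zeta)^{-1}$, with the sum over the zeros of $p$, the point lies within $N^C\delta$ of a zero. Hence (10) holds on a subset of the slice of measure at most $N^C\delta$.

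There are at most $\tau^{-C}$ choices of $(\nu',k)$. By Fubini's theorem and (6), the exceptional event has probability at most $C(\tau^{-C_1}\delta)^c$. Take $\delta=\tau^{C_1}y^{-1/R}$. ∎

**Lemma 7.** *The following estimates hold uniformly over polynomial rows of degree $O(N)$ with $\|h\|_X=1$.*

*(a) Let $\log^2N\le K\le N\log^2N$. The probability that $|\Delta h^\flat|\ge e^{-K}$ at an endpoint, while $|\ell(h)|<e^{-CK}$, is at most $Ce^{-cK}$.*

*(b) For $1\le t\le\log^2N$, one has $\mathsf P(|\ell(h)|<e^{-tN})\le Ce^{-ct}$.*

*(c) If $\kappa>0$ and $0<b<1$ is fixed, then $\mathsf P(|\ell(h)|\ge e^{-CN^{1-b}})\ge cN^{-2nb}$.*

*Proof.* For (a), take $\tau=e^{-2K}$ and note that $\mathsf P(T<\tau)\le Ce^{-cK}$. If $T\ge\tau$, Lemmas 4 and 5 give a $\tau$-combination with $|\tilde\lambda(h)|\ge ce^{-K}$. Apply Lemma 6 with $V=\mathbb Rh$ and $y=e^K$. The term $\eta$ is negligible because $K\le N\log^2N$.

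If $\|h^\flat\|_X$ is below a sufficiently small constant, then $h_0$ is nearly the constant $\pm1$ and $|\ell(h)|\ge T/2$. Both (b) and (c) follow in this case. Otherwise, some component $p$ of $h^\flat$ has $\|p\|_X\ge c$.

For (b), let $K$ be a small constant multiple of $tN$. Lemma 2 with $Q=X$, the sublevel estimate for $\Delta$, and (6) give $|\Delta p|(x_0)\ge e^{-K}$ outside probability $Ce^{-ct}$. Apply (a).

For (c), use Lemma 2 on a cube of side $N^{-2b}$ that contains a maximum point of $|p|$. The closed set $S'=\{|\Delta p|\ge e^{-CN^{1-b}}\}$ then has $\mu(S')\ge cN^{-2nb}$. By (8) with $S=\emptyset$, it contains an endpoint with probability at least $\kappa\mu(S')/(m+1)$. Apply (a) again. ∎

In the following section, these estimates for one trajectory are combined into estimates for the data matrix.

## V. Singular Values of the Data Matrix

Let $I$ be a downward closed set of multi-indices of degree $O(N)$, with $|I|\asymp N^n$. A space is *balanced* if it consists of all rows with entries in $\operatorname{span}\{\varphi_\alpha:\alpha\in I\}$, possibly enlarged by at most $m$ further $e_k$ of degree $O(N)$. The spaces $\mathcal P_d$ with $d\asymp N$ and $V_k$ with $k\asymp M$ are balanced. The exponents below are uniform in $I$.

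The first lemma concerns points only. It is related to the study of random interpolation nodes in [8].

**Lemma 8.** *Evaluation at $|I|$ independent points with law $\mu$ is almost injective on $\operatorname{span}\{\varphi_\alpha:\alpha\in I\}$.*

*Proof.* Put $D=|I|$ and $x=\cos\vartheta$ coordinatewise, so that $\mu$ becomes uniform on $[0,\pi]^n$. Let $Z=(\varphi_\alpha(\cos\vartheta_j))$. Divide $[0,\pi]^n$ into equal cubical cells of side $r\asymp N^{-1/(4n+4)}$. If $n_Q$ points lie in the cell $Q$, call $\sum_Q|n_Q-D\mu(Q)|$ the discrepancy. For independent points, its mean is $o(rD)$.

The probability density $|\det Z|^2/D!$ defines a determinantal process. In that process, $n_Q$ has variance at most its mean [18], and the mean is
$$\sum_{\alpha\in I}\int_Q\varphi_\alpha^2\,d\mu=D\mu(Q)+O(N^{n-1}\log N).$$
The mean discrepancy is again $o(rD)$, and the event $|\det Z|<1$ has probability at most $1/D!$. Hence there is a configuration $y$ with $|\det Z(y)|\ge1$ and discrepancy at most $rD$.

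Choose $\vartheta_j$ independently and uniformly in the cell of $y_j$, and define
$$F(t)=\mathbb E\,\mathcal D\big(Z(y+t(\vartheta-y))\big),\qquad t\in\mathbb C,\ |t|\le2.$$
By the Cauchy–Binet formula, $2\mathcal D$ is the logarithm of a sum of squared moduli of holomorphic functions. Thus $F$ is continuous and subharmonic. Also $F(0)\ge0$ and $F\le CDNr$. The segment $[1-r,1]$ has harmonic measure at least $c/\log(1/r)$ at the origin, so
$$\max_{[1-r,1]}F\ge-CDNr\log(1/r).$$

For $t$ in this segment, the laws of $y_j+t(\vartheta_j-y_j)$ and $\vartheta_j$ differ by at most $nr$ in total variation. Together with the discrepancy bounds, this couples the configuration with independent $\mu$-points so that, after reordering, $O(rD)$ points differ on average. By Lemma 3, independent points satisfy $\mathbb E\mathcal D\ge-CrDN\log^3N$, and their matrix is almost injective. ∎

**Lemma 9.** *Let $L\ne0$ be a scalar differential operator over $\mathcal O$. Among scalar polynomials of degree $O(N)$, the inequality $\|Lp\|\ge N^{-1}\|p\|$ holds on a subspace of codimension at most $N^{n-c}$.*

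*Proof.* Let $k$ be the order of $L$. Under $x=\cos\vartheta$, the operator $(\prod_l\sin^{2k}\vartheta_l)L$ becomes an analytic operator $\tilde L$ on the torus, with real principal symbol $\sigma\not\equiv0$. It suffices to bound the dimension of a space $W$ of trigonometric polynomials of degree $O(N)$ on which $\|\tilde Lp\|\le N^{-1}\|p\|$.

For $\alpha\in\mathbb Z^n$ with $|\alpha|\le CN$, put $\sigma_\alpha=\sigma(\cdot,\alpha/N)$ and
$$\chi_\alpha=(-\mathrm iN)^{-k}\frac{\sigma_\alpha}{\sigma_\alpha^2+\epsilon^2}e^{\mathrm i\alpha\cdot\vartheta}.$$
Leibniz's rule gives
$$\tilde L^*\chi_\alpha=\Big(1-\frac{\epsilon^2}{\sigma_\alpha^2+\epsilon^2}\Big)e^{\mathrm i\alpha\cdot\vartheta}+O(N^{-1}\epsilon^{-k-1}).$$
The orthogonal projection $P_W$ satisfies $\|P_W\tilde L^*\chi_\alpha\|\le(N\epsilon)^{-1}$. Therefore
$$\dim W=\sum_\alpha\|P_We^{\mathrm i\alpha\cdot\vartheta}\|^2\le C\sum_\alpha\int\frac{\epsilon^4\,d\vartheta}{(\sigma_\alpha^2+\epsilon^2)^2}+CN^{n-2}\epsilon^{-2k-2}.$$
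Comparison with an integral and the sublevel estimate for $\sigma$ bound the sum by $CN^n(\epsilon^c+(N\epsilon)^{-1})$. Take $\epsilon=N^{-1/(2k+2)}$. ∎

A *local sample* is the random functional $h\mapsto B_ih(x)$, where $i$ is uniform on $\{0,\dots,m\}$ and $x$ is independent of $i$ with law $\mu$.

**Proposition 1.** *Suppose that $\kappa>0$. Let $V$ be balanced of dimension $D$, and let $0\le K\le D$. Then $\lceil(D-K)/\kappa\rceil$ trajectory functionals, together with $K$ independent local samples, form an almost injective map on $V$. The exponent does not depend on $K$.*

*Proof.* *Step 1: local samples.* Let $\mathbf Bh=(B_0h,\dots,B_mh)$. For $i\ne1$,
$$\|L_ih_i\|\le\|B_ih\|+N^C\|B_1h\|.$$
By Lemma 9, $\|\mathbf Bh\|\ge N^{-C}\|h\|$ on a subspace of $V$ of codimension $O(N^{n-c})$.

Let $b<1/2$ be positive and smaller than the exponent in Lemma 8. Replace the coefficients of $\mathbf B$ by polynomials of degree $k=\lceil N^{1-b}\rceil$. This changes $\mathbf Bh$ by at most $N^Ce^{-ck}\|h\|$ on $X$. After the extra basis elements of $V$ are dropped, the new operator maps into the balanced space with index set $I+\{0,\dots,k\}^n$. That set has $|I|+O(N^{n-b})$ elements.

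Among $D+O(N^{n/2}\log N)$ local samples, w.o.p. each type $i$ occurs at least $|I|-O(N^{n-b})$ times. Apply Lemma 8 to each component. Each missing row costs at most one in codimension, and the error $N^Ce^{-ck}$ is smaller than the resulting lower bound. These local samples are therefore almost injective on $V$.

*Step 2: marriage.* Strassen's theorem [15, Theorem 11] concerns two probability laws on Polish spaces and a closed relation between the spaces. It gives a coupling carried by the relation, provided that the mass of each closed set in the first space is at most the mass of the points related to it.

Give $\{0,\dots,m\}\times X$ the law of $(i,x)$ multiplied by $\kappa$, and add an isolated point $*$ of mass $1-\kappa$. Define the relation as follows:

- $*$ is related to every experiment;
- $(1,x)$ is related to the experiments with $x\in\partial\gamma$;
- for $i\ne1$, $(i,x)$ is related to the experiments with $x\in\gamma$.

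For a closed set not containing $*$, let $S'$ be its section at $i=1$ and let $S$ be the union of its other sections. The required inequality then follows from (8). For a set containing $*$, it is trivial.

Each experiment can thus be marked independently, with probability $\kappa$, by a local sample to which Lemma 5 applies. By Step 1, these marks and the $K$ additional samples form an almost injective map. Let $a<1/2$ be an exponent for it.

*Step 3: replacement.* Put $\tau=\exp(-N^{1-a/2})$. Replace each mark by its $\tau$-combination $\tilde\lambda_j$ from Lemma 5. Set $\tilde\lambda_j=0$ if the experiment is unmarked or if $T_j<\tau$; w.o.p. the latter never occurs. The perturbation has norm at most $N^C\tau$, so the matrix remains almost injective. By Lemma 3, $\mathbb E\mathcal D\ge-N^{n+1-c}$.

Now replace $\tilde\lambda_j$ by $\ell_j$, one row at a time. Condition on the other rows and use (4) and Lemma 6. Each replacement lowers $\mathbb E\mathcal D$ by at most $C\log(1/\tau)$. The total loss is $O(N^{n+1-a/2})$, and Lemma 3 completes the proof. ∎

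A few more trajectories remove the exceptional subspace.

**Proposition 2.** *Let $V$ be balanced of dimension $D$.*

*(a) For every design and every $\epsilon>0$, w.o.p. all $h\in V$ satisfy*
$$\|h\|_X\le e^{C_\epsilon N}\max_{j\le(1+\epsilon)D}|\ell_j(h)|.$$

*(b) If $\kappa>0$, there is $b>0$ such that w.o.p. all $h\in V$ satisfy*
$$\|h\|_X\le e^{CN^{1-b}}\max_{j\le D/\kappa+N^{n-b}}|\ell_j(h)|.$$

*Proof.* Split the trajectories into two groups. Let $W\subset V$ be spanned by the right singular vectors of the first group whose singular values are below $\sigma$, and suppose that $\dim W\le k$. Suppose also that each $h\in W$ satisfies $\mathsf P(|\ell(h)|\ge\delta\|h\|)>p$.

These events are unions of two half-spaces of $W^*$, so their VC dimension is at most $k'=C(k+1)$. By the $\epsilon$-net theorem [19], a second group of $K\ge\max(k',8/p)$ trajectories meets all of them, except with probability at most
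$$2(2eK/k')^{k'}2^{-pK/2}.\tag{11}$$
Write $h=h_W+h_\perp$. The first group bounds $\|h_\perp\|$ by $N^C\sigma^{-1}\max_j|\ell_j(h)|$. The second gives $\delta\|h_W\|\le\max_j|\ell_j(h)|+N^C\|h_\perp\|$. Hence
$$\|h\|_X\le N^C(\sigma\delta)^{-1}\max_j|\ell_j(h)|.$$

For (b), Proposition 1 gives $\sigma=\exp(-N^{1-a})$ and $k=N^{n-a}$. Choose $b<a/(2n+1)$, take $K=\lfloor N^{n-b}\rfloor-1$, and obtain $\delta$ and $p$ from Lemma 7(c). Then (11) decays faster than every power of $N$.

For (a), let $Z$ consist of the first $D$ rows, and let $r_j$ be the distance from row $j$ to the span of the preceding rows. Some unit vector of $V$ is annihilated by those rows, so Lemma 7(b) gives $\mathbb E\log(r_j+\eta)\ge-CN$. Since $\det(ZZ^*+\eta^2I)\ge\prod_j(r_j^2+\eta^2)$, Lemma 3 gives $\mathcal D(Z)\ge-CDN$ w.o.p.

For fixed large $t$, at most $k=CD/t$ singular values are therefore below $\sigma=e^{-tN}$. Take $K=\lfloor\epsilon D\rfloor$, and use Lemma 7(b) with $p=1/2$ and $\delta=e^{-CN}$. If $t$ is large enough in terms of $\epsilon$, then (11) is exponentially small. ∎

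## VI. The Sampling Capacity

For $\theta>0$, put $d=\lfloor\theta^{1/n}N\rfloor$ and define
$$\mathcal S_M(\theta)=\sup_{0\ne h\in\mathcal P_d}\frac{\|h\|_X}{|\mathcal L_Mh|_\infty}\in(0,\infty].$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(i) If $\theta<\kappa$, there is $c>0$ such that $\mathcal S_M(\theta)\le\exp(N^{1-c})$ for all large $M$.*

*(ii) If $\theta>\kappa$, there is $c>0$ such that $\mathcal S_M(\theta)\ge e^{cN}$ for all large $M$.*

*Proof.* By monotonicity, it suffices to treat rational $\theta$. Part (i) follows from Proposition 2(b), because $\dim\mathcal P_d\sim\theta M$.

For (ii), choose $S,S'$ for which the ratio in (8) is less than $\theta$. Let $U,U'$ be their closed $\epsilon$-neighborhoods in $X$. Call a trajectory *active* if it meets $U$ or has an endpoint in $U'$. As $\epsilon\downarrow0$, the probability of being active decreases to the probability in (8). Put $D_0=d^n/n!$, so that $(m+1)D_0\sim\theta M$.

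*Localized polynomials.* Compress multiplication by $1_S$ to the scalar polynomials of degree at most $(1-2\epsilon)d$ in $L^2(\mu)$. Its eigenvalues lie in $[0,1]$. Their average tends to $\mu(S)$, because $\int_S\varphi_\alpha^2\,d\mu\to\mu(S)$ as $\min_l\alpha_l\to\infty$. At least $(\mu(S)-C\epsilon)D_0$ eigenvalues therefore exceed $\epsilon$, with $C$ independent of $\epsilon$.

Choose a fixed polynomial $p_0$ with $p_0\ge1$ on $S$ and $|p_0|\le1/2$ on $X\setminus U$. Multiply the span of those eigenvectors by $p_0^{\lfloor\epsilon d/(1+\deg p_0)\rfloor}$. Each norm remains at least $\sqrt\epsilon$ times its former value. The result is a space $W_S$ of polynomials of degree at most $(1-\epsilon)d$, with
$$\dim W_S\ge(\mu(S)-C\epsilon)D_0,\qquad \sup_{X\setminus U}|p|\le e^{-c_\epsilon N}\|p\|\quad(p\in W_S).$$
Construct $W_{S'}$ in the same way. By Lemma 9, after discarding $o(D_0)$ dimensions, $\|f_1\psi\|\ge N^{-1}\|\psi\|$ holds on $W_{S'}$.

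*A nearly invisible row.* Consider the rows
$$h=h^\circ+A\psi,\qquad h_1^\circ=0,\quad h_i^\circ\in W_S\ \ (i\ne1),\quad \psi\in W_{S'}.$$
Since $h_1=f_1\psi$, they satisfy $\|\psi\|+\|h^\circ\|\le N^C\|h\|$. In particular, they form a space of dimension at least $(m\mu(S)+\mu(S')-C\epsilon)D_0$.

Fix $\epsilon$ small. By the strong law of large numbers, this dimension eventually exceeds the number of active trajectories. Some such $h\ne0$ is then annihilated by every active trajectory. For every other trajectory, (7) gives
$$|\ell(h)|\le|\ell(h^\circ)|+|\psi(\gamma(T))|+|\psi(\gamma(0))|\le e^{-cN}\|h\|.$$
Finally, approximate the coefficients of $A$ by polynomials of degree at most $\epsilon d$. This changes $h$ by at most $e^{-cN}\|h\|$ on $X$ and puts it in $\mathcal P_d$. ∎

Theorem 1 also limits nonlinear methods of recovery from the integrals. Fix $q\in(0,1)$, and let $\mathcal A_q$ consist of the rows with $\|h\|_X\le1$ and $E_k(h)\le q^k$ for all $k$. Call $a\ge0$ *stably attainable* if there are maps $\mathcal R_M$, which may depend on the trajectories, such that
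$$\|\mathcal R_M(\mathcal L_Mh+\varepsilon)-h\|_X\le e^{o(N)}\big(q^{aN}+|\varepsilon|_\infty\big)$$
uniformly in $h\in\mathcal A_q$ and $\varepsilon\in\mathbb R^M$.

**Corollary 1.** *Under Assumptions 1 and 2, the supremum of the stably attainable exponents is almost surely $\kappa^{1/n}$.*

*Proof.* The zero map attains $a=0$. For $\theta<\kappa$, least squares in $\mathcal P_d$ attains $\theta^{1/n}$ by Theorem 1(i).

For $\theta>\kappa$, take $p\in\mathcal P_d$ with $\|p\|_X=1$ and $|\mathcal L_Mp|_\infty\le e^{-cN}$. Both $\pm q^dp$ belong to $\mathcal A_q$, and errors of size $q^de^{-cN}$ turn their data into zero. An attainable exponent must therefore satisfy $q^d\le e^{o(N)}(q^{aN}+q^de^{-cN})$. This forces $a\le\theta^{1/n}$. ∎

## VII. Stability and Convergence of the SCLDMD Algorithm

SCLDMD has no degree parameter and matches all $M$ equations, so Theorem 1 does not apply to it directly.

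For $h\in H$, apply Proposition 2(a) to its Chebyshev truncation in $V_{\lfloor(1-\epsilon)M\rfloor}$, and bound the remainder by (3). For every design, w.o.p. all $h\in H$ satisfy
$$\|h\|_X\le e^{C_\epsilon N}\big(|\mathcal L_Mh|_\infty+w_{\lfloor(1-\epsilon)M\rfloor}\|h\|_H\big).\tag{12}$$
If $\kappa=1$, use instead Proposition 2(b) on $V_{M-\lceil N^{n-b}\rceil}$, together with (2). Then w.o.p.
$$\|h\|_X\le\exp(N^{1-c})\big(|\mathcal L_Mh|_\infty+w_M\|h\|_H\big).\tag{13}$$
It remains to bound the $H$-norm of the interpolant.

**Proposition 3.** *For every design, $G_M$ is invertible w.o.p. If $\kappa=1$, then w.o.p.*
$$\lambda_{\min}(G_M)\ge w_M^2\exp(-N^{1-c}).$$

*Proof.* *Step 1: a coarse bound.* Let $r_j$ be the distance in $H$ from $\beta_j$ to the span of the other $M-1$ kernels. If all $r_j$ are positive, then
$$\lambda_{\min}(G_M)^{-1}\le\operatorname{tr}G_M^{-1}=\sum_jr_j^{-2}.\tag{14}$$
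The other functionals annihilate some $h\in V_M$ with $\|h\|_X=1$, and $\|h\|_H\le C/w_M$. Lemma 7(b) gives $r_j\ge cw_M\exp(-N\log^2N)$ w.o.p. Thus
$$\lambda_{\min}(G_M)\ge\exp(-3N\log^2N).\tag{15}$$

*Step 2: the null space is large in every small cube.* Suppose that $\kappa=1$. Append $K\le M$ independent local samples $\lambda_1,\dots,\lambda_K$ to $\ell_1,\dots,\ell_M$, and let $Z$ be the matrix of these functionals on $V_{M+K}$. Proposition 1 and Lemma 3 give $\mathcal D(Z)\ge-N^{n+1-a}$ w.o.p., with $0<a<1/2$ independent of $K$. Choose $K=\lceil N^{n-a/2}\rceil$.

Let $\tilde G$ be the Gram matrix of all these functionals in $H^*$, and put $\mathsf W=\operatorname{diag}(w_1,\dots,w_{M+K})$. Lemma 1 gives $\tilde G\succeq cZ\mathsf W^2Z^*$. Since $\mathsf W$ is bounded,
$$\tfrac12\log\det(\tilde G+\eta^2I)\ge\sum_{k\le M+K}\log w_k+\mathcal D(Z)-CM.$$
By (3) and the min-max principle, the $k$th largest eigenvalue of $G_M$ is at most $N^Cw_k^2$. Therefore
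$$\tfrac12\log\det(G_M+\eta^2I)\le\sum_{k\le M}\log w_k+CM\log N.$$
Let $\pi_j^2$ be the diagonal entries of the Schur complement of $G_M+\eta^2I$ in $\tilde G+\eta^2I$. Hadamard's inequality and (2) give
$$\frac1K\sum_j\log\frac{\pi_j}{w_M}\ge-CN^{1-a/2}\log N.\tag{16}$$

Let $\mathcal N$ be the unit ball of $\ker\mathcal L_M$ in $H$. With $\eta$ replaced by zero, $\pi_j$ would equal $\sup_{h\in\mathcal N}|\lambda_j(h)|$. The regularization increases $\pi_j^2$ by at most $\eta^2+C\eta^2/\lambda_{\min}(G_M)$, which is at most $\eta$ by (15).

By (13), (3), and the derivative bounds for polynomials, there is $b\in(0,a/2)$ such that
$$\|h\|_X\le w_M\exp(N^{1-b})\quad(h\in\mathcal N),\qquad \pi_j\le w_M\exp(N^{1-b}).$$
The numbers $N^{1-b}-\log(\pi_j/w_M)$ are thus nonnegative. By (16), their average is at most $2N^{1-b}$.

Partition $X$ into equal cubes $Q$ of side comparable to $N^{-b/(2n)}$. W.o.p., each contains at least $cN^{-b/2}K$ local samples of type $1$. One of these has $\pi_j\ge w_M\exp(-CN^{1-b/2})$. For every $Q$, there is consequently $h^Q\in\mathcal N$ with
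$$\max_Q|h_1^Q|\ge w_M\exp(-CN^{1-b/2}).$$

*Step 3: a new trajectory.* Let $p^Q$ be the truncation of $h^Q$ to $V_{2M}$. By (3), the two differ by at most $N^{-cN}w_M$ on $X$. Put $K_0=CN^{1-b/(4n)}$, and apply Lemma 2 to $p_1^Q$ at level $K_0$, with $t=\log^2N$.

Let $x_0$ be the initial state of experiment $M+1$, and let $Q$ be its cube. By (6) and the sublevel estimate for $\Delta$, w.o.p.
$$|\Delta p_1^Q|(x_0)\ge\exp(-3K_0\log^2N)\|p^Q\|_X.$$
The family $\{p^Q\}$ is independent of that experiment. Lemma 7(a), with a union bound over the cubes, now gives $|\ell_{M+1}(h^Q)|\ge w_M\exp(-N^{1-c})$ w.o.p.

This bounds from below the distance from $\beta_{M+1}$ to the span of the other kernels. By exchangeability, the same bound holds for each of the $M+1$ kernels. Apply (14) to $G_{M+1}$. ∎

The main result on the algorithm can now be stated. Let
$$q_*=\max_{l\le n}\limsup_{d\to\infty}E_d(Ax_l)^{1/d}$$
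be the geometric rate of best polynomial approximation of $(f\ \ g)$. Analyticity gives $q_*<1$.

**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $\rho>0$, the following hold almost surely.*

*(i) If $\kappa=1$, then $\Lambda_M\le\exp(N^{1-c})$ for all large $M$, and*
$$\limsup_{M\to\infty}\big\|(\hat f_M\ \ \hat g_M)-(f\ \ g)\big\|_X^{1/N}\le q_*.$$
*For every $\rho'>0$, the same rate holds for the norm of $\hat A_M-A$ as an operator from $F^2_{\rho'}(\mathbb R^n)$ to $C(X)^{m+1}$.*

*(ii) If $\kappa<1$, then $\Lambda_M\ge e^{cN}$ for all large $M$.*

*Proof.* Fix $\theta<1$, put $d=\lfloor\theta^{1/n}N\rfloor$, and let $p\in\mathcal P_d$. Lemma 1 gives
$$\|p\|_H\le\exp\big(\tfrac12\theta^{1/n}N\log N+CN\big)\|p\|_X.$$
The row $p-\mathcal I_M\mathcal L_Mp$ is the orthogonal projection of $p$ onto $\ker\mathcal L_M$. Apply (12) with $1-\epsilon>\theta$, and use (2). For every design,
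$$\|p-\mathcal I_M\mathcal L_Mp\|_X\le N^{-cN}\|p\|_X.\tag{17}$$

If $\kappa<1$, choose $\theta\in(\kappa,1)$. Theorem 1(ii) gives $p$ with $\|p\|_X=1$ and $|\mathcal L_Mp|_\infty\le e^{-cN}$. By (17), its interpolant has supremum norm at least $1/2$. This proves (ii).

If $\kappa=1$, use $\|\mathcal I_My\|_H^2=y^\top G_M^{-1}y$. Proposition 3 and (13) give the bound on $\Lambda_M$. Applying (17) to a best approximant of a continuous row $h$ then yields
$$\|h-\mathcal I_M\mathcal L_Mh\|_X\le(1+C\Lambda_M)E_d(h)+2N^{-cN}\|h\|_X.$$
Take $h=Ax_l$ and let $\theta\uparrow1$ to obtain the rate for the model.

For $\psi$ in the unit ball of $F^2_{\rho'}$, the gradient $\nabla\psi$ has polynomial approximants of degree $\epsilon d$ whose error decays superexponentially, uniformly in $\psi$. Multiply them by approximants of $(f\ \ g)$ of degree $(1-\epsilon)d$, and let $\epsilon\downarrow0$. This gives $\limsup_d\sup_\psi E_d(A\psi)^{1/d}\le q_*$, and the operator estimate follows in the same way. ∎

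**Remark 1.** By (12), the control occupation kernels almost surely span a dense subspace of $H$ for every design, even when $\kappa=0$. Density therefore cannot distinguish the two cases of Theorem 2.

## VIII. Examples

Let $\kappa_\partial=\inf_S\mathsf P(\partial\gamma\cap S\ne\emptyset)/\mu(S)$ be the capacity computed from the endpoints alone. It follows from (8) that
$$\kappa_\partial\le\kappa\le(m+1)\kappa_\partial.\tag{18}$$

**Example 1 (a stable design for every system).** Draw $x_0$ from $\mu$ and $\xi$ uniformly. Run the plant until the time $t_*$ at which it leaves $X$ or reaches the horizon $\bar T$. Retain $[0,T]$, with $T$ uniform on $(0,t_*)$.

Let $T$ be uniform under $\mathsf P_0$. Since $t_*\ge c\operatorname{dist}(x_0,\partial X)$, the $p$th moment of the density is at most
$$C\int_X(d\mu/dx)^p\operatorname{dist}(x,\partial X)^{1-p}dx,$$
which is finite for $p$ close to $1$. Also $\kappa_\partial=1$. This design requires no model, and it makes SCLDMD converge for every system satisfying Assumption 1. Fully actuated manipulators with analytic dynamics and invertible inertia matrices are included.

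**Example 2 (uniform initial states).** Suppose that $\mathsf P\le C\mathsf P_0$. This covers uniform initial states and a fixed duration, with the trajectories that leave $X$ discarded.

The flow is injective and its Jacobian is bounded below, so both endpoints have bounded densities. A boundary layer of width $\delta$ then contains an endpoint with probability $O(\delta)$, while its $\mu$-measure is at least $c\sqrt\delta$. By (18), $\kappa=0$, however long the trajectories are. SCLDMD is exponentially unstable, and no positive exponent is stably attainable.

**Example 3 (the interiors of trajectories count).** Let $n=1$ and $\dot x=u_1$, with any $m\ge1$. Take $\bar u$ large and $\epsilon$ small, and let $T$ be uniform under $\mathsf P_0$. Put $y(t)=\int_0^tu_1$, and condition $(T,\xi)$ on
$$\min y>-\epsilon,\qquad1<\max y<1+\epsilon,\qquad|y(T)|<\epsilon.$$
This event has positive probability, since it contains a neighborhood of a suitable half sine wave. Set $x_0=1-\epsilon\zeta^2-\max y$, with $\zeta$ uniform on $[0,1]$. Reverse the signs of $x_0$ and $\xi$ with probability $1/2$. The resulting density is in $L^p$ for $p<2$.

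These trajectories begin and end in $(-3\epsilon,3\epsilon)$. Each passes through the point $\pm\cos(\pi\zeta/2)$, which has law $\mu$. Use this design with probability $m/(m+1)$, and that of Example 1 otherwise. Then (8) gives $\kappa=1$, whereas
$$\kappa_\partial\le\frac1{(m+1)\,\mu\{|x|\ge3\epsilon\}}.$$
The factor $m+1$ in (18) is therefore sharp. SCLDMD is stable here although a fraction $m/(m+1)$ of the trajectories begin and end near one point.

## IX. Conclusion

For strongly accessible analytic systems and independent experiments satisfying Assumption 2, the richness of trajectory data is measured by the marriage ratio (8). It gives the number of polynomial coefficients that can be stably recovered per trajectory, and the best stable exponential rate of recovery from trajectory integrals. Unregularized SCLDMD is stable exactly at full capacity. It then converges without the requirement that the system belong to the kernel space.

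The instability statements concern errors in the increments; divergence on exact data is not asserted. Errors in the occupation kernels themselves are not analyzed, and Theorem 1 leaves open the critical value $\theta=\kappa$. The positive results use the polynomial decay of the input spectrum, so they do not cover inputs made of a fixed finite number of sinusoids.
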